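\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title[Cutoff for the $r$-set random walk]{Cutoff for the $r$-set random walk and the mixing profile of sparse random hypergraphs on expanding hosts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random hypergraphs; Local weak limit; Heat kernel; Cutoff}

\begin{document}

\begin{abstract}
Let $H(n,k,p)$ be the $k$-uniform random hypergraph with $\binom{n-r}{k-r}p=\lambda$, and put $d=\binom kr-1$. Its $r$-set line graph converges locally to the $d$-block Galton--Watson graph. For fixed $k$, $r$ and $\lambda>1/d$, we show that the $r$-set random walk, started at a typical point of the giant component, has cutoff at time $(r/h)\log n$, where $h$ is the entropy of the walk on the local limit.

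This is one case of a general theorem. Let the hyperedges of a $(d+1)$-uniform hypergraph on $N$ vertices appear independently, with arbitrary probabilities for which every expected degree equals $\lambda>1/d$. Suppose that the normalized expected adjacency matrix $P$ has entries $o(\log^{-2}N)$ and an absolute spectral gap bounded away from zero. At times of order $\log N$, we identify the logarithm of the heat kernel along a typical trajectory, up to $o(\log N)$, with the value of a shortest path problem on a trajectory of $P$. This determines the total variation profile from a typical vertex on the scale $\log N$, and gives a necessary and sufficient condition for cutoff. Within this class, cutoff occurs at time $(\log N)/h$ for percolation on pseudorandom graphs and on sufficiently good high-dimensional expanders. There are also vertex-transitive choices of $P$ for which there is no cutoff.
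\end{abstract}

\maketitle

\section{Introduction}

The random walk on the giant component of the Erd\H os--R\'enyi graph $\mathcal G(N,\lambda/N)$ is well understood. From the worst starting point it mixes in time of order $\log^2N$ \cite{FR,BKW}. Berestycki, Lubetzky, Peres and Sly \cite{BLPS} proved that from a typical starting point it has cutoff at the \emph{entropic time} $(\log N)/h$, where $h$ is the asymptotic entropy of the walk on the Poisson Galton--Watson tree. Thus the local weak limit determines a global quantity. Related results hold for configuration models \cite{BLP}, for graphs with an added random matching \cite{HSS}, for models with finitely many communities \cite{HSS2}, and under spectral conditions of Ramanujan type \cite{BL}.

Many other random graphs have a Galton--Watson local limit. Percolation on a pseudorandom graph of large degree has a giant component \cite{FKM}, and in the slightly supercritical regime Diskin and Krivelevich \cite{DK} bounded its worst-case mixing time by $O(\log^2N)$. In the $r$-set line graph of the random hypergraph $H(n,k,p)$, the vertices are the $r$-subsets of $[n]$, and two of them are joined when a hyperedge contains both. The threshold for its giant component was found in \cite{LP2,CKP}. Its local limit was identified by Adhikari and Parui \cite{AP}, extending the case of the Linial--Meshulam complex \cite{AKS}. One motivation given in \cite{AP} is the $r$-set random walk, which goes back to Lu and Peng \cite{LP1}. It is natural to ask whether the local limit determines how this walk mixes.

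The argument of \cite{BLPS} uses the fact that a newly exposed edge leads to an almost uniform vertex. For $r\ge2$ this is no longer true: an $r$-set shares elements with some of its neighbours, and the walk inherits the geometry of the set system. We study this difficulty for a general \emph{host}, by which we mean the array of probabilities with which the hyperedges appear. The host defines a Markov chain $Y$ with a deterministic transition matrix $P$. We assume constant expected degrees, an absolute spectral gap for $P$, and $\max P(x,y)=o(\log^{-2}N)$.

In this work we show that the transition matrix $Q$ of the walk $X$ on the giant component satisfies, for $t$ of order $\log N$,
\[
-\log Q^t(X_0,X_t)\approx\min_{0=a_0<\dots<a_l=\lfloor vt\rfloor}\ \sum_{j=1}^l\min\Big\{\frac hv(a_j-a_{j-1}),\,-\log P^{a_j-a_{j-1}}(Y_{a_{j-1}},Y_{a_j})\Big\}.
\]
Here $v$ and $h$ are the speed and the entropy on the local limit; see Theorem \ref{thm:kernel}. On each stretch of its trajectory, the walk spreads no faster than it would on the local limit, and no faster than the host allows. The formula says that these are the only obstructions. From it we obtain the whole mixing profile (Theorem \ref{thm:profile}).

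For the $r$-set walk the host causes no delay, and there is cutoff at the entropic time (Theorem \ref{thm:rset}). The same is true when the complete hypergraph is replaced by a sufficiently good regular high-dimensional expander with small codegrees (Theorem \ref{thm:hdx}). One might expect that in general the mixing time is the larger of the entropic time and $1/v$ times the mixing time of $P$. Theorem \ref{thm:ex} shows that this is false, and that cutoff can fail from a typical vertex even on a transitive expanding host. Expanders without cutoff from the worst vertex were constructed in \cite{LS}. We do not determine the cutoff window, and we do not treat worst-case starting points.

The main step is the upper bound on the heat kernel. We bound $Q^t$ by a sum over paths, weighted by products of discounted hitting probabilities, and compare every competing path with the path that the walk took. The shortcuts at which the competitor makes new progress along the true path are controlled by a supermartingale. We also use several known ideas: sprinkling \cite{AKSz,ABS}, the equality of entropy and Green speed \cite{BHM}, and the use of entropy increments to show that a heat kernel is nearly flat \cite{KV,Oz}.

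The paper is organized as follows. Section \ref{sec:prelim} contains the definitions and Section \ref{sec:main} the results. Section \ref{sec:giant} relates the giant component to the local limit. Theorem \ref{thm:kernel} is proved in Section \ref{sec:kernel} and Theorem \ref{thm:profile} in Section \ref{sec:profile}. The particular hosts are treated in Section \ref{sec:appl}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge1$ and $\lambda>1/d$ are fixed and $N\to\infty$. We write \emph{whp} for ``with probability tending to one'', and $o_{\P}(a)$ for a random variable whose ratio to $a$ tends to zero in probability. Times are rounded down to integers.

\subsection{Hosts and random hypergraphs}
A \emph{host} is a set $V$ of $N$ vertices together with numbers $p_e\in[0,1]$, indexed by the $(d+1)$-subsets of $V$, such that $\sum_{e\ni x}p_e=\lambda$ for every $x\in V$. The random hypergraph $\cH$ contains each $e$ independently with probability $p_e$. Its largest component is $\cC$, and $\deg x$ is the number of its hyperedges containing $x$.

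The \emph{host chain} moves from $x$ by choosing $e\ni x$ with probability $p_e/\lambda$ and then a uniform vertex of $e\setminus\{x\}$. Its transition matrix is symmetric, with zero diagonal and
\[
P(x,y)=\frac1{d\lambda}\sum_{e\ni x,y}p_e\qquad(x\ne y).
\]
Let $\kappa=\max_{x,y}P(x,y)$, and let $\theta$ be the $\ell^2$ operator norm of $P$ on functions of mean zero. All entries of $P^s$, $s\ge1$, are at most $\kappa$. We denote by $Y=(Y_0,Y_1,\dots)$ the host chain started from the uniform distribution.

\subsection{The random walk}
The walk $X$ on $\cH$ chooses a uniform hyperedge of $\cH$ through its current position, and then a uniform other vertex of that hyperedge. Its transition matrix is $Q$. On $\cC$ it is reversible with respect to the probability measure $\pi(x)\propto\deg x$. Put
\[
\Delta_x(t)=\|Q^t(x,\cdot)-\pi\|_{TV}.
\]
We say that the walk has \emph{cutoff at time $s_*\log N$} if, for $x$ uniform in $\cC$, the quantity $\Delta_x(s\log N)$ tends in probability to $1$ for $0<s<s_*$ and to $0$ for $s>s_*$.

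Let $1\le r\le k-1$. Take $V$ to be the family of $r$-subsets of $[n]$, and identify a $k$-set with the family of its $r$-subsets. Then $H_n\in H(n,k,p)$ becomes a hypergraph $\cH$ as above, with $d=\binom kr-1$ and $\lambda=\binom{n-r}{k-r}p$. In this case $X$ is the \emph{$r$-set random walk}, that is, the random walk on the weighted line graph $G_r(H_n)$ of \cite{AP}.

\subsection{The $d$-block Galton--Watson measure}
Let $(\cT,o)$ be the rooted hypertree in which every vertex independently has a Poisson$(\lambda)$ number of child blocks. A child block is a hyperedge made of its parent and $d$ new vertices. The law of $(\cT,o)$ is $\nu_{d,\lambda}$. Let $\hat\nu$ be this law biased by $\deg o$ and conditioned on $\cT$ being infinite. For the walk on $\cT$ started at $o$, the limits
\[
v=\lim_{t\to\infty}\frac{\dist(X_0,X_t)}t,\qquad h=\lim_{t\to\infty}\frac{-\log Q^t(X_0,X_t)}t
\]
exist $\hat\nu$-almost surely and are positive constants depending only on $d$ and $\lambda$; see Lemma \ref{lem:constants}. We set $\beta=h/v$. For $d=1$ this is the dimension of harmonic measure of \cite{LPP}.

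\subsection{The path functional}
For a sequence $y_0,\dots,y_m$ in $V$, give the interval $[a,b]$ the \emph{cost}
\[
\min\{\beta(b-a),\,-\log P^{b-a}(y_a,y_b)\}.
\]
Let $J(y_0,\dots,y_m)$ be the least total cost of a partition of $[0,m]$ into intervals with integer endpoints, and write $J_m=J(Y_0,\dots,Y_m)$. For $s,\eta>0$ put
\[
\Phi_N(s,\eta)=\P\big(J_{\lfloor vs\log N\rfloor}\le(1-\eta)\log N\big),
\]
\[
\underline\Phi(s)=\lim_{\eta\downarrow0}\liminf_{N\to\infty}\Phi_N(s,\eta),\qquad
\overline\Phi(s)=\lim_{\eta\downarrow0}\limsup_{N\to\infty}\Phi_N(s,\eta).
\]
These quantities involve only the deterministic matrix $P$ and the numbers $v$ and $h$.

\section{Main results}\label{sec:main}

We begin with the model of \cite{AP}.

\begin{thm}\label{thm:rset}
Fix $1\le r\le k-1$, let $d=\binom kr-1$, and let $\binom{n-r}{k-r}p=\lambda>1/d$. Then the $r$-set random walk on the largest component of $G_r(H_n)$, where $H_n\in H(n,k,p)$, has cutoff at time $(r/h)\log n$.
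\end{thm}

The case $k=2$ is due to \cite{BLPS}. The case $r=k-1$ is the walk on the line graph of the Linial--Meshulam complex. For general hosts we make the following assumption.

\begin{assumption}\label{assum}
The hosts satisfy $\kappa\log^2N\to0$ and $\theta_*:=\limsup\theta<1$.
\end{assumption}

\begin{thm}[Heat kernel]\label{thm:kernel}
Let Assumption \ref{assum} hold, fix $s>0$ and put $t=\lfloor s\log N\rfloor$. The walk on $\cC$ with $X_0\sim\pi$ and the host chain can be coupled so that
\[
-\log Q^t(X_0,X_t)=J_{\lfloor vt\rfloor}+o_{\P}(\log N).
\]
Moreover, for every bounded Lipschitz function $\varphi$,
\begin{equation}\label{eq:quenched}
\E\Big[\varphi\Big(\frac{-\log Q^t(X_0,X_t)}{\log N}\Big)\,\Big|\,\cH,X_0\Big]=\E\,\varphi\Big(\frac{J_{\lfloor vt\rfloor}}{\log N}\Big)+o_{\P}(1).
\end{equation}
\end{thm}

\begin{thm}[Mixing profile]\label{thm:profile}
Let Assumption \ref{assum} hold and let $x$ be uniform in $\cC$. For all $0<s<s'$ and $\eps>0$, whp
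\[
\Delta_x(s\log N)\ge\underline\Phi(s)-\eps\qquad\text{and}\qquad\Delta_x(s'\log N)\le\overline\Phi(s)+\eps.
\]
\end{thm}

The two bounds match. Indeed, $\underline\Phi$ and $\overline\Phi$ are non-increasing by Lemma \ref{lem:stable}, and every sequence of hosts has a subsequence along which $\Phi_N(s,\eta)$ converges for all rational $s,\eta$. Along such a subsequence, $\Delta_x(s\log N)\to\underline\Phi(s)=\overline\Phi(s)$ in probability for all but countably many $s$.

\begin{cor}\label{cor:criterion}
Under Assumption \ref{assum}, there is cutoff at time $s_*\log N$ if and only if $\underline\Phi=1$ on $(0,s_*)$ and $\overline\Phi=0$ on $(s_*,\infty)$. In particular, there is cutoff at time $(\log N)/h$ if and only if $J_{\lfloor(\log N)/\beta\rfloor}/\log N\to1$ in probability.
\end{cor}

\begin{cor}\label{cor:spectral}
Let Assumption \ref{assum} hold, let $x$ be uniform in $\cC$, and put $b_*=\min\{\beta,2\log(1/\theta_*)\}$. Then $\Delta_x(s\log N)$ tends in probability to $1$ for $s<1/h$ and to $0$ for $s>1/(vb_*)$. If $d\lambda\theta_*^2\le1$, there is cutoff at time $(\log N)/h$.
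\end{cor}

For example, consider percolation with probability $\lambda/D$ on $D$-regular graphs with $D/\log^2N\to\infty$ and an absolute spectral gap bounded away from zero. There is cutoff at the entropic time whenever $\lambda>1$ is close enough to $1$. If the nontrivial adjacency eigenvalues are $o(D)$, this holds for every $\lambda>1$.

Next let $K$ be a $k$-uniform hypergraph, and let $\sigma$ be a subset of a hyperedge with $0\le|\sigma|\le k-2$. The \emph{link} of $\sigma$ is the weighted graph in which distinct vertices $u,w\notin\sigma$ are joined with weight $|\{e\in K:e\supset\sigma\cup\{u,w\}\}|$, isolated vertices being omitted. As in \cite{DiK}, we call $K$ a \emph{two-sided $\varrho$-local spectral expander} if the random walk operator of every link has norm at most $\varrho$ on functions of stationary mean zero.

\begin{thm}\label{thm:hdx}
Fix $1\le r\le k-1$, $d=\binom kr-1$ and $\lambda>1/d$. There is $\varrho>0$ with the following property. Let $K$ run through two-sided $\varrho$-local spectral expanders such that each of the $N$ sets of size $r$ covered by $K$ lies in exactly $D$ hyperedges, and the largest number of hyperedges through an $(r+1)$-set is $o(D/\log^2N)$. Keep each hyperedge independently with probability $\lambda/D$. Then the $r$-set walk on the largest component has cutoff at time $(\log N)/h$.
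\end{thm}

The last result shows that the profile is not determined by the entropic time and the mixing time of the host alone.

\begin{thm}\label{thm:ex}
Let $d=1$ and $\lambda>1$, and let $x$ be uniform in $\cC$. Each of the following occurs for some sequence of vertex-transitive hosts satisfying Assumption \ref{assum}.
\begin{enumerate}[label=(\roman*)]
\item There is $c>0$ such that, for every $s\in(1/h,2/h]$, whp $c\le\Delta_x(s\log N)\le1-c$. In particular there is no cutoff.
\item The host chain mixes in time $O(\sqrt{\log N})$ from every vertex, and yet $\Delta_x((2/h)\log N)\to1$ in probability.
\end{enumerate}
\end{thm}

\section{The giant component and the local limit}\label{sec:giant}

Assumption \ref{assum} is in force in Sections \ref{sec:giant}--\ref{sec:profile}.

\subsection{An exploration process}
We label $\cT$ as follows. The root receives a uniform label in $V$. Each child block of a vertex labelled $x$ independently receives a label $e\ni x$ with probability $p_e/\lambda$, and its $d$ new vertices receive the elements of $e\setminus\{x\}$ in uniform order. Given $\cT$, the labels along any geodesic from the root form a stationary host chain.

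To \emph{open} a vertex $x$ of $\cH$ is to reveal the hyperedges through it. Suppose that $x\in B\subset V$, and that every hyperedge through $x$ whose state is already known meets $B\setminus\{x\}$. We have
\[
\sum_{e\ni x,\ e\cap B\ne\{x\}}p_e\le d\lambda\kappa|B|,\qquad
\sum_{y\ne x}\Big(\sum_{e\ni x,y}p_e\Big)^2\le(d\lambda)^2\kappa,\qquad
\sum_{e\ni x}p_e^2\le d\lambda^2\kappa.
\]
The usual coupling of Bernoulli and Poisson variables therefore gives the following.
\begin{enumerate}
\item[(E)] Except with probability $O(\kappa|B|)$, the newly found hyperedges coincide with the labels of the child blocks of a vertex labelled $x$, and they meet each other and $B$ only in $x$.
\end{enumerate}
Applying (E) around two independent uniform vertices shows that the empirical distribution of rooted neighbourhoods in $\cH$ converges in probability to $\nu_{d,\lambda}$. The degrees have bounded moments of all orders and their sum is $(\lambda+o_{\P}(1))N$. So for each $\eps>0$ there is $c>0$ such that whp every set of at most $cN$ vertices has total degree at most $\eps N$. Being a local limit, $\nu_{d,\lambda}$ is unimodular. Hence its degree-biased version and $\hat\nu$ are stationary for the walk \cite[Theorem 4.1]{AL}.

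\subsection{Expansion of large sets}
We recall two known results.

\begin{fact}[Talagrand's inequality {\cite[Theorem 7.7.1]{AS}}]\label{fact:tal}
Let $\xi$ be a function of independent variables that changes by at most $1$ when one variable changes. Suppose that $\xi\ge b$ can always be certified by $\ell b$ of the variables. Then $\P(\xi\le b-u\sqrt{\ell b})\,\P(\xi\ge b)\le e^{-u^2/4}$ for $u>0$.
\end{fact}

\begin{fact}[Correlated sampling \cite{KT}]\label{fact:KT}
For finitely many probability measures $\mu_y$ on a finite set, there are jointly defined $Z(y)\sim\mu_y$ with $\P(Z(y)\ne Z(z))\le\|\mu_y-\mu_z\|_1$ for all $y,z$.
\end{fact}

Let $\zeta>0$ be the $\nu_{d,\lambda}$-probability that $\cT$ is infinite.

\begin{prop}\label{prop:exp}
We have $|\cC|/N\to\zeta$ in probability. For every $\eps>0$ there is $c>0$ such that whp every function $Z$ on $\cC$ with
\[
\sum_{y,z}\pi(y)Q^2(y,z)\mathbf 1\{Z(y)\ne Z(z)\}\le c
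\]
is constant on a set of $\pi$-measure at least $1-\eps$.
\end{prop}

\begin{proof}
Let $\Gamma$ be the graph on $V$ joining $y$ and $z$ when $Q^2(y,z)>0$, and let $0<\eps<\zeta/10$. We claim that for some $c>0$, whp, for every $S\subset V$ with $|S|\le cN$ the graph $\Gamma-S$ has a component with at least $(\zeta-4\eps)N$ vertices.

Couple $\cH\supset\cH_1\cup\cH_2$, where $\cH_1$ and $\cH_2$ are independent and have probabilities $(1-\sigma)p_e$ and $\sigma p_e$. Choose $\sigma>0$ so that the local limit of $\cH_1$ is infinite with probability greater than $\zeta-\eps$. Choose an even $\ell$ with $\theta^\ell\le\eps/2$ for large $N$.

Fix disjoint $A,B\subset V$ of size at least $\eps N$. The spectral bound gives $\P(Y_0\in A,Y_\ell\in B)\ge\eps^2/2$. By (E), with probability bounded below, the component of a uniform vertex in $\cH_2$ consists of exactly $\ell$ hyperedges forming a path from $A$ to $B$. Let $\xi\le N$ be the largest number of paths of length $\ell$ from $A$ to $B$ in $\cH_2$ such that hyperedges from different paths are disjoint. Then $\E\xi$ is of order $N$. By Fact \ref{fact:tal}, there is $c_1>0$ independent of $A,B$ such that, for large $N$,
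\begin{equation}\label{eq:sprinkle}
\P(\xi\le c_1N)\le e^{-c_1N}.
\end{equation}

Mark the vertices independently with probability $c_1/2$, and define $\Gamma_1$ from $\cH_1$ as $\Gamma$ was defined from $\cH$. To each vertex within $\Gamma_1$-distance $L$ of a marked vertex, assign such a marked vertex as its \emph{centre}. For $L$ large, local convergence shows that whp at least $(\zeta-\eps)N$ vertices have a centre. A two-colouring of the marked vertices splits the vertices having a centre into sets $A$ and $B$. Whp there are at most $2^{c_1N}$ colourings. So by \eqref{eq:sprinkle}, whp $\xi>c_1N$ for every colouring with $|A|,|B|\ge\eps N$.

Let $S^+$ be the set of vertices within $\Gamma_1$-distance $L$ of $S$. Among the vertices whose ball of radius $2L$ has at most $M$ points, at most $M|S|$ lie in $S^+$. Taking $M$ large and then $c$ small, whp $|S^+|<\min(\eps,c_1)N$ whenever $|S|\le cN$.

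Suppose that $S$ violates the claim. At least $(\zeta-2\eps)N$ vertices have a centre and lie outside $S^+$, and each is joined to its centre in $\Gamma-S$. We can two-colour the components of $\Gamma-S$ so that each colour receives at least $\eps N$ of these vertices. Colour $S$ arbitrarily, and consider the sets $A,B$ given by the resulting colouring of the marked vertices. Every $\Gamma$-path from $A$ to $B$ meets $S^+$. As $\ell$ is even, this gives $\xi\le|S^+|<c_1N$, a contradiction. The claim is proved.

Taking $S=\emptyset$ gives the lower bound on $|\cC|$. Local convergence gives the upper bound, and shows that all other components have size $o_{\P}(N)$.

Given $Z$, let $S$ be the set of vertices of $\cC$ having a $\Gamma$-neighbour with a different value of $Z$. Whp, a vertex of $S$ whose neighbours in $\cH$ have degrees at most $M$ contributes at least $(2\lambda d^2MN)^{-1}$ to the sum in the statement. The proportion of vertices having a neighbour of larger degree is small when $M$ is large. So if that sum is small enough, the claim applies to $S$, and $Z$ is constant on all but $5\eps N$ vertices of $\cC$. The $\pi$-measure of these exceptions tends to zero with $\eps$.
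\end{proof}

It follows that $\cC$ differs by $o_{\P}(N)$ vertices from the union of the components of size at least $L$, as $N\to\infty$ and then $L\to\infty$. Hence the distribution of rooted neighbourhoods under $\pi$ converges in probability to $\hat\nu$. Also, whp the uniform measure on $\cC$ is at most a constant times $\pi$. So it suffices to prove all our results for $x\sim\pi$.

For $f\ge0$ on $\cC$, write $\Ent f=\pi(f\log f)-\pi(f)\log\pi(f)$.

\begin{lem}\label{lem:flat}
For every $\eps>0$ there is $c>0$ such that the following holds whp. Let $t\ge0$, and let $0\le f_x(y)\le Q^t(x,y)/\pi(y)$ for $x,y\in\cC$. If $\sum_x\pi(x)(\Ent f_x-\Ent Qf_x)\le c$, then
\[
\sum_{x,y}\pi(x)\pi(y)\,|f_x(y)-\pi(f_x)|\le\eps.
\]
\end{lem}

\begin{proof}
The measures $\pi(w)Q(w,y)f_x(y)$ and $\pi(w)Q(w,y)Qf_x(w)$ on pairs $(w,y)$ have the same mass, which is at most $1$. Their relative entropy is $\Ent f_x-\Ent Qf_x$. Put $\mu_y(x)=\pi(x)f_x(y)\le Q^t(y,x)$. Pinsker's inequality, the triangle inequality through $w$ and Jensen's inequality give
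\[
\sum_{y,z}\pi(y)Q^2(y,z)\|\mu_y-\mu_z\|_1\le2\sqrt{2c}.
\]
Complete each $\mu_y$ to a probability measure with one extra point, which at most doubles these distances, and take $Z$ from Fact \ref{fact:KT}. For $c$ small, Markov's inequality and Proposition \ref{prop:exp} show that, with probability close to $1$, the function $Z$ is constant on a set of $\pi$-measure close to $1$. Since $\|\mu_y-\mu_z\|_1\le2\P(Z(y)\ne Z(z))$, we get $\sum_{y,z}\pi(y)\pi(z)\|\mu_y-\mu_z\|_1\le\eps$. This implies the lemma.
\end{proof}

\subsection{The walk on the local limit}

\begin{lem}\label{lem:constants}
Under $\hat\nu$, the stationary process $(\cT,X)$ is ergodic. The limits $v$ and $h$ exist almost surely and in $L^1$, are constant, and satisfy $0<h\le v\log(d\lambda)$.
\end{lem}

\begin{proof}
A shift-invariant event agrees almost surely with an event about $(\cT,o)$ that is invariant under moving the root \cite[Section 4]{AL}. Suppose that its probability lies in $(0,1)$. Approximate its indicator by a $\{0,1\}$-valued function of a ball around the root, and evaluate this function at the vertices of $\cC$. The result contradicts Proposition \ref{prop:exp}. So the process is ergodic, and Kingman's theorem gives the constant limits, as in \cite{BC}.

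Let $H_u=-\E\log Q^u(X_0,X_u)$ on $\cT$. On $\cC$ take $f_x=Q^u(x,\cdot)/\pi$, with $u$ fixed. By local convergence, $\sum_x\pi(x)(\Ent f_x-\Ent Qf_x)\to H_{u+1}-H_u$ in probability; uniform integrability follows from $-\log Q^u(X_0,X_u)\le\sum_{i<u}\log(d\deg X_i)$. If $h=0$, this limit is arbitrarily small for a suitable $u$. Lemma \ref{lem:flat} then gives $\sum_x\pi(x)\Delta_x(u)\le1/2$ whp. This is impossible, because a typical ball of radius $u$ has vanishing measure. Hence $h>0$.

Finally, the ball of radius $(v+\eps)t$ in $\cT$ has expected size $O((d\lambda)^{(v+\eps)t})$. So whp $X_t$ is not a point $y$ of this ball with $Q^t(o,y)\le(d\lambda)^{-(v+2\eps)t}$. This gives $h\le v\log(d\lambda)$.
\end{proof}

\begin{lem}\label{lem:coupling}
Let $t=O(\log N)$. Run two conditionally independent walks for $t$ steps from a common vertex of $\cC$ with law $\pi$. Do the same from the root of the labelled hypertree under $\hat\nu$. There are $R_N\to\infty$ and a coupling such that whp the labelling maps the walks on $\cT$ to the walks on $\cH$ and is an isomorphism between the $R_N$-neighbourhoods of their traces.
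\end{lem}

\begin{proof}
First take a uniform root in $V$ and the law $\nu_{d,\lambda}$, letting a walk stay put at an isolated vertex. Fix $R$. Initially and after each step, open all vertices within distance $R$ of the walker. On $\{\deg o\ge1\}$, the law $\nu_{d,\lambda}$ is at most $\lambda$ times its stationary degree-biased version. So the expected number of vertices seen in $\cT$ is $O(t)$. By (E), for every $M$ the coupling fails with probability $O(1/M)+O(\kappa M^2t^2)$. Thus it succeeds whp, and it still does when $R=R_N\to\infty$ slowly.

The desired laws have densities $N\pi(X_0)$ and a constant multiple of $\deg(o)\mathbf 1\{|\cT|=\infty\}$. Under the coupling, Proposition \ref{prop:exp} shows that their difference tends to zero in probability, and hence in $L^1$ by Scheff\'e's argument. This proves the lemma.
\end{proof}

\section{The heat kernel}\label{sec:kernel}

This section is devoted to Theorem \ref{thm:kernel}. A \emph{path} is a sequence $(x_0,e_1,x_1,\dots,e_m,x_m)$ of distinct vertices and distinct hyperedges with $x_{i-1},x_i\in e_i$. It is \emph{loose} if $e_i\cap e_{i+1}=\{x_i\}$ and all other pairs of its hyperedges are disjoint. For such a path $\gamma$ we write $J(\gamma)=J(x_0,\dots,x_m)$.

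We work in the coupling of Lemma \ref{lem:coupling}, with $t=\lfloor s\log N\rfloor$. Let $\gamma_*$ be the geodesic from $X_0$ to $X_t$ in $\cT$, identified with its sequence of labels. Whp it is a loose path of $\cH$, and its length is $m=vt+o_{\P}(t)$. Its inner vertices are cut vertices of $\cT$, so there are times $0=\tau_0<\dots<\tau_m=t$ with $X_{\tau_i}=x_i$. The following two propositions are the key steps.

\begin{prop}[Lower bound]\label{prop:lower}
For every $\delta>0$, whp $Q^t(X_0,X_t)\ge e^{-J(\gamma_*)-2\delta t}$.
\end{prop}

\begin{prop}[Upper bound]\label{prop:upper}
For every $\delta>0$, whp $Q^t(X_0,X_t)\le e^{-J(\gamma_*)+9\delta t}$.
\end{prop}

We first prove two lemmas and deduce the theorem. The propositions are proved in Sections \ref{sec:lower} and \ref{sec:upper}.

\subsection{Regularity of the geodesic}

\begin{lem}\label{lem:stable}
Whp, for all $0\le a<b\le m\le t$,
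\[
J(Y_a,\dots,Y_b)-10\log t\le J_m\le J(Y_a,\dots,Y_b)+\beta(m-b+a).
\]
\end{lem}

\begin{proof}
The upper bound follows by extending a partition. For $i\le i'<j'\le j$, double stochasticity gives
\[
\E\,\frac{P^{j-i}(Y_i,Y_j)}{P^{j'-i'}(Y_{i'},Y_{j'})}\le\frac1N\sum_{x,y,z,w}P^{i'-i}(x,y)P^{j-j'}(z,w)P^{j-i}(x,w)=1.
\]
So whp all these ratios with $j\le t$ are at most $t^5$. Restricting an optimal partition of $[0,m]$ to $[a,b]$ shortens at most two of the remaining intervals, and raises the cost of each by at most $5\log t$.
\end{proof}

For $\eps>0$, on $\cH$ or on $\cT$, define
\[
F(x,y)=\E_x\,e^{-\eps\tau(y)},
\]
where $\tau(y)$ is the hitting time of $y$ and the expectation is over the walk only. The strong Markov property gives $F(x,z)\ge F(x,y)F(y,z)$, with equality if $y$ separates $x$ from $z$. Also
\begin{equation}\label{eq:F}
\sum_yF(x,y)\le\frac1{1-e^{-\eps}},\qquad F(x,y)\ge\frac{e^{-\eps}}{d\deg x}\quad\text{for adjacent }x,y.
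\end{equation}

\begin{lem}\label{lem:regular}
For all $\eps,\delta>0$ there is $\eta>0$ such that whp the path $\gamma_*$ has the following properties. For every family of at most $\eta t$ non-overlapping intervals $[a_j,b_j]\subset[0,m]$, of total length $\ell$,
\begin{align}
\prod_j\prod_{a_j<i\le b_j}F(x_{i-1},x_i)&\le e^{-\beta\ell+\delta t},\label{eq:T1}\\
\prod_jQ^{\tau_{b_j}-\tau_{a_j}}(x_{a_j},x_{b_j})&\ge e^{-\beta\ell-\delta t}.\label{eq:T2}
\end{align}
Both hold whether $F$ and $Q$ are computed in $\cT$ or in $\cH$.
\end{lem}

\begin{proof}
On $\cT$, let $A(u,u')$ be one of
\[
\dist(X_u,X_{u'}),\qquad-\log Q^{u'-u}(X_u,X_{u'}),\qquad-\log F(X_u,X_{u'}).
\]
Each is stationary, nonnegative and subadditive, with $A(0,1)\in L^2$. So $A(0,u)/u$ tends almost surely and in $L^1$ to a constant $\alpha$. In the first two cases $\alpha$ is $v$ and $h$. In the third case $\alpha\ge h$, because \eqref{eq:F} bounds $\E[F(X_0,X_u)/Q^u(X_0,X_u)]$ uniformly in $u$.

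Given $\delta'>0$, choose $T$ with $\E|A(0,T)-\alpha T|<\delta'T/4$. By the ergodic theorem, whp there is a residue class of $u$ modulo $T$ over which $\sum_{u<t}|A(u,u+T)-\alpha T|\le\delta't/4$. Also $\sum_{u<t}A(u,u+1)^2\le Ct$ whp. Any $2\eta t$ or fewer non-overlapping intervals $I_j\subset[0,t]$ split into blocks $[u,u+T]$ from this class and at most $4T\eta t$ single steps. For $\eta$ small, subadditivity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:kingman}
\sum_jA(I_j)\le\alpha\sum_j|I_j|+\delta't/2.
\end{equation}
For a family of at most $\eta t$ intervals, apply \eqref{eq:kingman} to the complementary family and use $A(0,t)=\alpha t+o_{\P}(t)$. This gives $\sum_jA(I_j)\ge\alpha\sum_j|I_j|-\delta't$.

Now take $I_j=[\tau_{a_j},\tau_{b_j}]$. The first array gives $|\ell-v\sum_j|I_j||\le\delta't$. For $\delta'$ small, the other two give \eqref{eq:T2} and \eqref{eq:T1} in $\cT$ with $\delta/2$ in place of $\delta$, since $F$ is multiplicative along the geodesic.

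The proof of \eqref{eq:kingman} used only subadditivity and the values of $A$ on intervals of length at most $T$. For the second array these values are the same in $\cH$, so \eqref{eq:T2} holds there too. Finally, for consecutive vertices $x,y$ of $\gamma_*$, the two values of $F(x,y)$ differ by $O(e^{-\eps R_N})$. By \eqref{eq:F} their logarithms differ by $o(1)\deg x$. As $\sum_{u\le t}\deg X_u=O(t)$ whp, \eqref{eq:T1} holds in $\cH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Given the unlabelled hypertree and the walk on it, the labels of $\gamma_*$ form a stationary host chain. Extend them to an infinite chain $Y$. The first assertion follows from Propositions \ref{prop:lower} and \ref{prop:upper} and Lemma \ref{lem:stable}.

For \eqref{eq:quenched}, it remains to show that the variance of the left side tends to zero. Let $\gamma_*'$ be the geodesic of the second walk, with vertices $x_j'$. By the two propositions, it suffices to show that $\varphi(J(\gamma_*)/\log N)$ and $\varphi(J(\gamma'_*)/\log N)$ are asymptotically uncorrelated.

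Fix a small $\delta>0$ and put $i=\lfloor\delta t\rfloor$. Given $\cT$ and $X$, the second walk visits $x_i$ by time $t$ with probability at most $e^{\eps t}F(o,x_i)$. For $\eps<\beta\delta$ this tends to zero in probability, by Lemma \ref{lem:regular}. So whp $x_i$ and $x_i'$ are different vertices of $\cT$. Given their labels, each of which is uniform, the labels further along the two geodesics are independent host chains.

By Lemma \ref{lem:stable}, we may compute both values of $J$ on the window $[2i,\lfloor vt\rfloor-i]$, at a cost $O(\delta t)$. The expected product then becomes $\E[P^ig(x_i)\,P^ig(x'_i)]+o(1)$ for a bounded function $g$ on $V$. Each factor is within $O(\theta^i)$ of the mean of $g$ in $L^2$. Thus the covariance is $O(\delta)+o(1)$, and $\delta$ is arbitrary.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
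In an optimal partition for $J(\gamma_*)$, call $[a,b]$ a shortcut if its cost is less than $\beta(b-a)$. Then $\beta(b-a)>\log(1/\kappa)$, so there are at most $l_0=\beta t/\log(1/\kappa)=o(t)$ shortcuts.

For deterministic times $u_1<u_1'\le u_2<\dots<u_l'\le t$ and positive integers $s_j$, the Markov property gives
\[
\E\prod_{j=1}^l\frac{P^{s_j}(X_{u_j},X_{u'_j})}{Q^{u_j'-u_j}(X_{u_j},X_{u'_j})}\le1.
\]
There are $e^{o(t)}$ such choices with $l\le l_0$ and $\sum_js_j\le t$. Hence whp all the corresponding products are at most $e^{\delta t}$. Apply this to the shortcuts $[a_j,b_j]$, with $u_j=\tau_{a_j}$, $u'_j=\tau_{b_j}$ and $s_j=b_j-a_j$. Apply \eqref{eq:T2} to the $o(t)$ complementary intervals. Since $Q^t(X_0,X_t)$ is at least the product of the transition probabilities over all these time intervals, the result follows.
\end{proof}

\subsection{The upper bound}\label{sec:upper}
We may assume that $\delta<\log(d\lambda)$, and we take $\eps=\delta$ in the definition of $F$. Only hyperedges with $p_e>0$ are considered. The next lemma says that, on average, each factor $F$ offsets the $d\lambda$ ways of extending a path.

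\begin{lem}\label{lem:pieces}
For every sufficiently large fixed $T$, the following holds for large $N$. Let $\cE$ be a set of at most $2t$ hyperedges. Suppose that $\cE$ contains $l$ pairwise disjoint loose paths of length $T$, called pieces, such that the other members of $\cE$ meet each piece only in its two end vertices. Then
\[
\E\Big[\prod F(x,y)\,\Big|\,\cE\subset\cH\Big]\le\Big(\frac{e^\delta}{d\lambda}\Big)^{lT},
\]
where the product is over the steps $(x,y)$ of the pieces.
\end{lem}

\begin{proof}
Put $w=(e^\delta/d\lambda)^T<1$ and $R=\lfloor\sqrt T\rfloor$, and let $f(x,y)=\E_xe^{-\eps\min(\tau(y),R)}$. Then $F\le f\le\min(1,F+e^{-\eps R})$, and $f(x,y)$ depends only on the hyperedges through vertices at distance less than $R$ from $x$. For a piece with vertices $x_0,\dots,x_T$, set
\[
\Pi=\prod_{R<i\le T-R}f(x_{i-1},x_i).
\]

Consider first a loose path of length $T$ with an independent $\nu_{d,\lambda}$ hypertree attached at every vertex of its hyperedges. By the Mecke formula for the Poisson offspring and \eqref{eq:F},
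\[
(d\lambda)^T\,\E F(x_0,x_T)=\E_{\nu_{d,\lambda}}\sum_{\dist(o,y)=T}F(o,y)\le\frac1{1-e^{-\eps}}.
\]
Again by \eqref{eq:F}, $\Pi\le F(x_0,x_T)e^{\Xi}$, where
\[
\Xi=de^{\eps-\eps R}\sum_{i=1}^T\deg x_{i-1}+\sum_{i\le R\text{ or }i>T-R}\log(e^\eps d\deg x_{i-1}).
\]
The degrees are independent and dominated by $2+\mathrm{Poisson}(\lambda)$. So $\E e^{q\Xi}=e^{o(T)}$ as $T\to\infty$, for each fixed $q>1$. H\"older's inequality and $F\le1$ give $\E\Pi\le(d\lambda)^{-(1-1/q)T}e^{o(T)}$. Thus $\E\Pi\le w/2$ in this model for all large $T$.

Now condition on $\cE\subset\cH$ and treat the pieces in turn. Call a vertex \emph{seen} if it belongs to a member of $\cE$ or to a hyperedge already found. For the current piece, open in breadth-first order the vertices at distance less than $R$ from $\{x_R,\dots,x_{T-R}\}$, testing one hyperedge at a time. Stop and declare \emph{failure} as soon as a newly found hyperedge contains a seen vertex other than the one being opened, or as soon as $M$ new hyperedges have been found for this piece. On failure, the later pieces meeting the last hyperedge found are declared \emph{spoiled} and will be skipped. There are at most $d$ of them.

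When the turn of an unspoiled piece comes, it meets none of the hyperedges found so far. Only $O(Mt)$ vertices are ever seen. So by (E), conditionally on the past, its exploration agrees with that of the model above with probability $1-o(1)$, uniformly. If it does not fail, it determines $\Pi$.

For the $j$th piece put $Z_j=\Pi/w$ on success, $Z_j=w^{-d-1}$ on failure, and $Z_j=1$ if it is spoiled. For $M$ large and then $N$ large, the conditional mean of $Z_j$ is at most $1$. There are at most $d$ spoiled pieces per failure, so the product in the statement is at most $w^l\prod_jZ_j$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
For a path $\gamma$ put
\[
W(\gamma)=\mathbf 1\{e_1,\dots,e_m\in\cH\}\prod_{i=1}^mF(x_{i-1},x_i).
\]
If $\gamma$ lies in $\cH$, the walk from $x_0$ visits $x_1,\dots,x_m$ in this order by time $t$ with probability at most $e^{\delta t}W(\gamma)$. Every trajectory from $x$ to $y$ visits in order the vertices of some path from $x$ to $y$: take a shortest subsequence from $x$ to $y$ whose consecutive terms are adjacent. Hence
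\[
Q^t(x,y)\le e^{\delta t}\sum_{\gamma'}W(\gamma'),
\]
where $\gamma'$ runs over paths from $x$ to $y$ of length at most $t$.

Call $\gamma$ \emph{typical} if it is a loose path of $\cH$ of length $1\le m\le t$ satisfying \eqref{eq:T1} for all families of at most $\eta t$ intervals. Whp $\gamma_*$ is typical and $\pi(X_0)\le t/N$. By a union bound over $\gamma_*$ and Markov's inequality, the proposition fails with probability at most $o(1)+te^{-7\delta t}\Sigma$, where
\[
\Sigma=\frac1N\sum_{\gamma,\gamma'}e^{J(\gamma)}\,\E\big[\mathbf 1\{\gamma\text{ typical}\}\,W(\gamma)W(\gamma')\big].
\]
Here $\gamma$ is loose, $\gamma'=(x'_0,e'_1,\dots,x'_{m'})$ has the same endpoints, and $1\le m,m'\le t$. We show in four steps that $\Sigma\le e^{6\delta t}$.

\smallskip\noindent\emph{Step 1: collisions.}
Call the $j$th step of $\gamma'$ \emph{old} if $e_j'$ is a hyperedge of $\gamma$, and \emph{new} otherwise. A new step is a \emph{collision} if $e'_j\setminus\{x'_{j-1}\}$ meets one of $e_1,\dots,e_m,e'_1,\dots,e'_{j-1}$. Let $u$ be the number of new steps and $g$ the number of collisions. Let $\cE$ be the set of hyperedges of the two paths, and put
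\[
\omega(\gamma,\gamma')=\frac1N\prod_{e\in\cE}\frac{p_e}{d\lambda},\qquad\text{so that}\qquad\frac1N\P(\cE\subset\cH)=(d\lambda)^{m+u}\,\omega(\gamma,\gamma').
\]
Fix $\gamma$ and an initial part of $\gamma'$. There are at most $2d$ old next steps. The weights $p_e/d\lambda$ of the new next steps sum to at most $1$, and those of the collisions sum to at most $C\kappa t$. Thus the pairs with $g>g_0$ have total $\omega$-weight at most $t^2(2d+2)^t(C\kappa t)^{g_0}$. Take
\[
g_0=t\big/\sqrt{\log(1/\kappa t)}=o(t).
\]
Since $e^{J(\gamma)}\le e^{\beta t}$ and $F\le1$, these pairs contribute $o(1)$ to $\Sigma$. From now on $g\le g_0$.

Split $\gamma'$ into maximal \emph{runs} of old steps and of new steps. A new run ends in a hyperedge of $\gamma$, so its last step is a collision. Hence there are at most $g$ new runs and $g+1$ old runs. Since $\gamma$ is loose and the hyperedges of $\gamma'$ are distinct, an old run uses consecutive hyperedges of $\gamma$, in increasing or in decreasing order.

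\smallskip\noindent\emph{Step 2: averaging over $\cH$.}
Call a member of $\cE$ \emph{clean} if it meets no collision hyperedge and does not contain the first vertex of a new run. A vertex lies in at most four members of $\cE$ that are not collisions: two in $\gamma$, the new step in which it first appears, and the new step that starts from it. So all but $O(g)$ members of $\cE$ are clean.

A clean hyperedge meets other members of $\cE$ only at its junctions with its predecessor and successor, in $\gamma$ or in its new run. To see this, order $\cE$ by listing $\gamma$ and then the new steps, and take two intersecting members, one of them clean. Neither is a collision. If both lie in $\gamma$, the assertion is looseness. Otherwise the later one is a new step $e_j'$, and the intersection is $\{x'_{j-1}\}$. By cleanness, step $j-1$ exists, is new and is not a collision. So $x'_{j-1}$ first appears in $e'_{j-1}$, which must be the earlier member.

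The clean hyperedges therefore form $O(g+1)$ loose paths. Cut them into pieces of length $T$ separated by single steps. The pieces contain all but $2t/T+o(t)$ of the $m+u$ hyperedges. For $T$ large, Lemma \ref{lem:pieces} gives
\begin{equation}\label{eq:step2}
\frac1N\,\E\Big[\mathbf 1\{\cE\subset\cH\}\prod_{i=1}^mF(x_{i-1},x_i)\prod_{j\text{ new}}F(x'_{j-1},x'_j)\Big]\le e^{4\delta t}\,\omega(\gamma,\gamma').
\end{equation}

\smallskip\noindent\emph{Step 3: the old steps.}
Put $e_0=\{x_0\}$ and $e_{m+1}=\{x_m\}$. List the indices $i$ of the hyperedges $e_i$ used by $\gamma'$, in order of use, with $0$ added at the beginning and $m+1$ at the end. If $a,b$ are consecutive in this list, then either $|a-b|=1$ or a new run leads from a vertex of $e_a$ to a vertex of $e_b$.

A term of the list is a \emph{record} if it exceeds all earlier terms. Call a consecutive pair $(a,b)$ a \emph{jump} if $b$ exceeds all earlier terms by at least $2$. Every $i\in[m]$ that is not a record satisfies $a<i<b$ for some jump $(a,b)$. Discard each jump $(a,b)$ for which a later jump $(a',b')$ has $a'\le a$. The retained jumps $(a_1,b_1),\dots,(a_l,b_l)$, listed in order of use, still have this covering property, and both $a_j$ and $b_j$ are strictly increasing. With $b_0=0$, put
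\[
c_j=\max(a_j,b_{j-1})\le b_j-2,\qquad U=[m]\setminus\bigcup_j\{i:c_j<i<b_j\}.
\]
Every $i\in U$ is a record. Otherwise, take the least $j$ with $a_j<i<b_j$. Minimality gives $i\ge b_{j-1}$, and $i\ne b_{j-1}$ because $i$ is not a record. So $c_j<i<b_j$, a contradiction.

If a record $i$ is neither first nor last in its old run, then $\gamma'$ takes exactly the step $(x_{i-1},e_i,x_i)$. The elements of $U$ of this kind are all but $O(g+1)$ of them, and they form $O(g+1)=o(t)$ intervals. So for typical $\gamma$, \eqref{eq:T1} gives
\[
\prod_{j\text{ old}}F(x'_{j-1},x'_j)\le e^{-\beta|U|+\delta t+o(t)}.
\]
On the other hand, partitioning $[0,m]$ into the intervals $[c_j,b_j-1]$ and single steps gives
\[
e^{J(\gamma)}\le e^{\beta|U|}\prod_{j=1}^lP^{b_j-1-c_j}(x_{c_j},x_{b_j-1})^{-1}.
\]
Combining these bounds with \eqref{eq:step2}, we obtain
\begin{equation}\label{eq:step3}
\Sigma\le o(1)+e^{5\delta t+o(t)}\sum_{\gamma,\gamma':\,g\le g_0}\omega(\gamma,\gamma')\prod_{j=1}^lP^{b_j-1-c_j}(x_{c_j},x_{b_j-1})^{-1}.
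\end{equation}

\smallskip\noindent\emph{Step 4: summing over the host.}
The \emph{pattern} of a pair consists of $m$, $m'$, the positions of the new runs in $\gamma'$, the choice of those runs that realize retained jumps, and the sets $\{a_j\}$ and $\{b_j\}$. It is described by boundedly many subsets of $\{0,\dots,t+1\}$ of size $o(t)$, so there are $e^{o(t)}$ patterns. By monotonicity, the pattern determines each $a_j$, $b_j$ and $c_j$, and the length $s_j$ of the corresponding run.

Fix a pattern and $\gamma$, and sum over $\gamma'$ run by run. An old run with given length and starting vertex can be chosen in at most $4d$ ways. A new run with given length and starting vertex has total weight at most $1$. The run realizing the $j$th retained jump has total weight at most
\[
P^{s_j}(e_{a_j},e_{b_j}):=\sum_{x\in e_{a_j}}\sum_{y\in e_{b_j}}P^{s_j}(x,y).
\]
Next sum over $\gamma$ with weight $N^{-1}\prod_ip_{e_i}/d\lambda$, dropping the requirement that it be a loose path. This is the expectation over a stationary host chain $(x_i)$ together with its hyperedges $(e_i)$. So the pattern contributes at most
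\[
(4d)^{g_0+1}\,\E\prod_{j=1}^lL_j,\qquad L_j=\frac{P^{s_j}(e_{a_j},e_{b_j})}{P^{b_j-1-c_j}(x_{c_j},x_{b_j-1})}.
\]
Let $\mathcal F_c$ be generated by $x_0,e_1,\dots,e_c,x_c$. Then $e_{a_j}$ and $L_1,\dots,L_{j-1}$ are $\mathcal F_{c_j}$-measurable. Summing over the value $z$ of $x_{b_j-1}$ cancels the denominator, and for $b_j\le m$ we get
\[
\E[L_j\mid\mathcal F_{c_j}]\le\sum_z\sum_{e\ni z}\frac{p_e}\lambda P^{s_j}(e_{a_j},e)=(d+1)|e_{a_j}|\le(d+1)^2.
\]
For $b_j=m+1$ the bound is $\sum_zP^{s_j}(e_{a_j},\{z\})\le d+1$. As $l\le g_0$, each pattern contributes $e^{o(t)}$. Hence the sum in \eqref{eq:step3} is at most $e^{o(t)}$, and $\Sigma\le e^{6\delta t}$ for large $N$. This completes the proof.
\end{proof}

\section{The mixing profile}\label{sec:profile}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
Let $x\sim\pi$ and $t=\lfloor s\log N\rfloor$. The set $B=\{y:Q^t(x,y)\ge N^{-1+\eta/2}\}$ has at most $N^{1-\eta/2}$ points, so $\pi(B)=o_{\P}(1)$. By \eqref{eq:quenched}, $Q^t(x,B)\ge\Phi_N(s,\eta)-o_{\P}(1)$. Taking $\eta$ small proves the lower bound.

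For the upper bound, fix $\eps'>0$ and take the corresponding $c$ from Lemma \ref{lem:flat}. Choose $\eta>0$ with $2\eta<c(s'-s)$. Put $M=2\lambda N^{2\eta}$ and
\[
f_x(y)=\frac{Q^t(x,y)}{\pi(y)}\,\mathbf 1\{Q^t(x,y)\le M\pi(y)\}.
\]
Whp $\min\pi\ge1/(2\lambda N)$. So \eqref{eq:quenched} gives
\[
1-\pi(f_x)\le\Phi_N(s,\eta)+o_{\P}(1)\le\overline\Phi(s)+o_{\P}(1).
\]
We have $\Ent f_x\le\log M+1$, and entropies are nonnegative. Hence for large $N$ there is $u\le(s'-s)\log N$ with
\[
\sum_x\pi(x)\big(\Ent Q^uf_x-\Ent Q^{u+1}f_x\big)\le c.
\]
By reversibility, $Q^uf_x(y)\le Q^{t+u}(x,y)/\pi(y)$. Therefore
\[
\Delta_x(t+u)\le\sum_y\pi(y)\big(1-Q^uf_x(y)\big)_+\le1-\pi(f_x)+\sum_y\pi(y)\,|Q^uf_x(y)-\pi(f_x)|.
\]
By Lemma \ref{lem:flat}, whp the last sum has $\pi$-average at most $\eps'$. Since $\Delta_x$ is non-increasing and $\eps'$ is arbitrary, the upper bound follows from Markov's inequality.
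\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:criterion}]
Sufficiency is immediate from Theorem \ref{thm:profile}. If $\overline\Phi(s)>0$ for some $s>s_*$, then $\underline\Phi(s)>0$ along a subsequence. If $\underline\Phi(s)<1$ for some $s<s_*$, choose $N_j\to\infty$ with $\Phi_{N_j}(s,1/j)$ bounded away from $1$. Since $\Phi_N$ is non-increasing in $\eta$, we have $\overline\Phi(s)<1$ along this subsequence. In both cases Theorem \ref{thm:profile} excludes cutoff at time $s_*\log N$.

Since $J_m\le\beta m$, we always have $\underline\Phi=1$ on $(0,1/h)$. By Lemma \ref{lem:stable}, $\overline\Phi=0$ on $(1/h,\infty)$ if and only if $J_{\lfloor(\log N)/\beta\rfloor}/\log N\to1$ in probability.
\end{proof}

\section{The $r$-set walk and other hosts}\label{sec:appl}

It remains to estimate $J_m$, which involves only the host chain. If a doubly stochastic matrix $M$ has norm $\vartheta$ on functions of mean zero, then
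\begin{equation}\label{eq:mix}
M(x,B)\le|B|/N+\vartheta|B|^{1/2}.
\end{equation}
Together with the next lemma, this plays the role of Avez's inequality between entropy and spectral radius; compare \cite[Section 2.1]{BL}.

\begin{lem}\label{lem:spread}
Let $\kappa\to0$. Suppose that there are $b,c,C>0$ such that, for all large $N$ and all $j\ge1$,
\[
P^j(x,B)\le|B|/N+Ce^{-cj}\qquad\text{whenever }|B|\le e^{bj}.
\]
Then $J_m\ge\min\{bm,\beta m,\log N\}-o_{\P}(\log N)$ for $m=O(\log N)$.
\end{lem}

\begin{proof}
Fix $\eta>0$. Call $[a,a+j]$ bad if $P^j(Y_a,Y_{a+j})>\max(e^{-bj},N^{\eta-1})$. Given $Y_a$, at most $\min(e^{bj},N^{1-\eta})$ values of $Y_{a+j}$ make it bad. So it is bad with probability at most $N^{-\eta}+Ce^{-cj}$. It is never bad if $e^{-bj}\ge\kappa$. Hence the expected sum of the lengths of all bad intervals in $[0,m]$ is $o(\log N)$. Every other interval of length $j$ costs at least $\min\{bj,\beta j,(1-\eta)\log N\}$. The lemma follows by summing over a partition.
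\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spectral}]
By \eqref{eq:mix} with $M=P^j$, Lemma \ref{lem:spread} applies for every $b<2\log(1/\theta_*)$. So $\overline\Phi(s)=0$ for $s>1/(vb_*)$, and Theorem \ref{thm:profile} gives the first assertion. If $d\lambda\theta_*^2\le1$, then $b_*=\beta$, because $\beta\le\log(d\lambda)$ by Lemma \ref{lem:constants}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hdx}]
Two distinct $r$-sets span at least $r+1$ points, so $\kappa\log^2N\to0$. Let $(Z_1,\dots,Z_k)$ be a uniform hyperedge of $K$ in uniform order. For $A\subset[k]$, let $E_A$ be conditional expectation given $(Z_i)_{i\in A}$. We use the known inequality (compare \cite{GLL})
\begin{equation}\label{eq:commute}
\|E_AE_B-E_{A\cap B}\|\le|A\setminus B|\,|B\setminus A|\,\varrho.
\end{equation}
It is trivial if either difference is empty, and it is the assumption on links if both are singletons. Otherwise, taking adjoints if necessary, assume that $|A\setminus B|\ge2$. Pick $i\in A\setminus B$ and put $B'=(A\cup B)\setminus\{i\}$. Then $E_AE_B=E_AE_{B'}E_B$, and \eqref{eq:commute} follows by induction from the pairs $(A,B')$ and $(A\setminus\{i\},B)$.

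The host chain can be realized as follows. Place the current $r$-set, in uniform order, at the positions $A_0=[r]$. At step $i$, resample the positions outside $A_{i-1}$ from their conditional law. Then choose a uniform $r$-subset $A_i\ne A_{i-1}$ of $[k]$ and read off the set at the positions $A_i$. Given $A_0,\dots,A_j$, the $j$-step transition matrix is doubly stochastic, and its norm on functions of mean zero is at most $\|E_{A_0}\cdots E_{A_j}-E_\emptyset\|$.

Divide $A_1,\dots,A_j$ into consecutive groups of $k$ sets. Conditionally on the past, a group has empty intersection with probability at least $d^{-k}$, since each set after the first can omit an element of the intersection so far. For such a group, \eqref{eq:commute} shows that the product of the projections is within $k^3\varrho$ of $E_\emptyset$. By the Chernoff bound there are at least $c_0j$ such groups, except with probability $Ce^{-cj}$, where $c_0,c,C>0$ depend only on $k$ and $r$.

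Choose $\varrho$ with $(k^3\varrho)^{c_0}\le e^{-\beta}$. Then $P^j$ is a mixture of doubly stochastic matrices in which all but weight $Ce^{-cj}$ have norm at most $e^{-\beta j}$ on functions of mean zero. Thus $\theta^j\le Ce^{-cj}+e^{-\beta j}$ for all $j$, and Assumption \ref{assum} holds. By \eqref{eq:mix}, Lemma \ref{lem:spread} applies with $b=\beta$. Corollary \ref{cor:criterion} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rset}]
Let $K$ be the complete $k$-uniform hypergraph on $[n]$. Its links are complete graphs, so we may take $\varrho=1/(n-k+1)$. Each $r$-set lies in $D=\binom{n-r}{k-r}$ hyperedges, and each $(r+1)$-set lies in $O(D/n)$ hyperedges. Since $\log N=r\log n+O(1)$, the result follows from Theorem \ref{thm:hdx}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Let $R_0$ be the simple random walk on a member $G$ of a family of bounded-degree Cayley expanders. Put $R=(1-\alpha)I+\alpha R_0$, where $\alpha\in(0,1/2)$ is a constant so small that one step of $R$ has entropy less than $\beta/8$. For a set $S$, let $U_S$ be the chain that moves to a uniform other point of $S$. On $V=G\times[M]$ define
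\[
P=(1-\xi)\,R\otimes U_{[M]}+\xi\,U_V,\qquad p_{\{x,y\}}=\lambda P(x,y).
\]
For (i) take $M=|G|=\sqrt N$ and $\xi=1/\log N$. For (ii) take $M=\lceil\log^3|G|\rceil$ and $\xi=1/\sqrt{\log N}$. These hosts are vertex-transitive, have $\kappa\le1/(M-1)$, and satisfy Assumption \ref{assum}. Call a step taken according to $U_V$ a \emph{reset}.

Let $m=\lfloor2(\log N)/\beta\rfloor$, and let $l$ be the number of resets up to time $m$. Partition $[0,m]$ into the resets and the intervals between them. On such an interval $[a,b]$, the quantity $P^{b-a}(Y_a,Y_b)$ is at least $(1-\xi)^{b-a}/(2M)$ times the probability under $R$ of the trajectory of the first coordinate. By the law of large numbers,
\[
J_m\le\tfrac14\log N+(l+1)(\beta+\log2M)+o_{\P}(\log N).
\]
In case (ii) the middle term is $o_{\P}(\log N)$, so $\underline\Phi(2/h)=1$. After one reset the host chain is within $1/N$ of uniform, so it mixes in time $O(1/\xi)$. Together with Theorem \ref{thm:profile}, this proves (ii). In case (i) we have $l=0$ with probability bounded below, so $\underline\Phi(2/h)>0$.

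Still in case (i), now let $m=\lfloor(\log N)/\beta\rfloor$. With probability bounded below, each fifth of $[0,m]$ contains a reset. On this event, an interval $[a,b]$ without a reset has $\beta(b-a)\le\frac25\log N+O(1)\le\log(1/\kappa)$, so its cost is $\beta(b-a)$. Given the reset times, an interval containing a reset has $\E P^{b-a}(Y_a,Y_b)\le1/(N-1)$. So whp all such intervals satisfy $-\log P^{b-a}(Y_a,Y_b)\ge\log N-3\log m$. Thus, with probability bounded below, $J_m\ge\min\{\beta m,\log N-3\log m\}$. Hence $\overline\Phi(1/h)<1$, and Theorem \ref{thm:profile} gives (i).
\end{proof}

\end{document}
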